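# A Direct Convergence Proof for the Gauss Pseudospectral Method in Unconstrained Optimal Control

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Hou, Hager, and Rao for the Gauss pseudospectral method. The control problem is unconstrained, the optimal state and costate have $k+1\ge 3$ continuous derivatives, and the Hessians of the Hamiltonian and terminal cost are uniformly positive definite along the solution. The state Jacobian of the dynamics has norm at most $1/4$ there. When the number $N$ of Gauss points is sufficiently large, the discrete problem is shown to have a local minimizer with sup-norm error $O(N^{1-k})$. The proof compares the costs of two feasible points and does not use the discrete optimality conditions. A separate refinement removes the bound on the Jacobian and improves the error to $O(N^{-k})$.

## I. Introduction

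In the Gauss pseudospectral method (Refs. 1, 2), the state of an optimal control problem is replaced by one polynomial of degree $N$, and the dynamics are imposed at the $N$ Legendre-Gauss points. Hou, Hager, and Rao (Ref. 3) stated that the resulting nonlinear program has a local minimizer within $O(N^{5/2-k})$ of the continuous solution. They assumed $k+1\ge4$ continuous derivatives for the state and costate, coercivity, and a small Jacobian for the dynamics. Their outline of the proof relies on matrix bounds that were checked numerically.

The details were supplied in Ref. 4, with the rate $N^{2-k}$, subject to two such matrix bounds. In Ref. 5 the rate was improved to $N^{1/2-k}$, control constraints and Sobolev regularity were admitted, and one of the matrix bounds was proved. The other was proved in Ref. 6. References 3–5 share a plan. The KKT conditions are transformed into a discrete adjoint system, whose residual is estimated by interpolation theory. The inverse of the linearized system is bounded through an auxiliary quadratic program, and a perturbation theorem from Ref. 7 then produces a stationary point, which must be shown to be a minimizer.

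The purpose of this paper is to prove the theorem of Ref. 3 without any of these steps. Gauss quadrature integrates the derivative of a product of two polynomials of degree $N$ exactly. As a result, on the feasible set, the discrete cost is a weighted sum of locally strongly convex functions, one for each node, and each is nearly stationary at the continuous solution. It remains only to find one accurate feasible point and compare costs. Apart from calculus and the contraction mapping principle, the proof uses Jackson's theorem and textbook facts about Legendre polynomials.

Several ingredients are borrowed. Rewriting the cost with the aid of a costate is the idea behind the sufficient conditions of Mangasarian and Krotov (Refs. 8, 9). Minimizing over a neighborhood and then showing that its boundary is not reached is a familiar device in error analysis (for example, Ref. 10). Kang (Ref. 11) estimates the optimal cost for a Lobatto scheme applied to feedback linearizable systems. Lemma 2(a) below is a polynomial form of the matrix bounds of Refs. 5 and 6, and neither it nor its short proof is claimed as new.

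Section II states the theorem, and Section III contains its entire proof. Section IV, which is not needed for that proof, removes the restriction on the Jacobian, a gap pointed out in Ref. 3. Section V gives an example. Control constraints are not treated.

## II. Convergence Analysis

The continuous-time problem is

$$
\text{minimize } C(x(1))\quad\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\quad t\in[-1,1],\quad x(-1)=x_0, \tag{1}
$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $C:\mathbb R^n\to\mathbb R$ are continuously differentiable. Let $t_1<\dots<t_N$ be the Gauss points, let $\omega_1,\dots,\omega_N$ be their weights, and put $t_0=-1$ and $t_{N+1}=1$. The discrete problem is

$$
\left.\begin{array}{ll}
\text{minimize} & C(X_{N+1})\\[2pt]
\text{subject to} & \sum_{j=0}^N D_{ij}X_j=f(X_i,U_i),\quad 1\le i\le N,\\[2pt]
& X_{N+1}=X_0+\sum_{j=1}^N\omega_j f(X_j,U_j),\quad X_0=x_0.
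\end{array}\right\} \tag{2}
$$

Here $D_{ij}=\dot L_j(t_i)$, and $L_0,\dots,L_N$ is the Lagrange basis for $t_0,\dots,t_N$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. We write $\|\cdot\|_\infty$ for its supremum over $[-1,1]$, or over the indices of a discrete variable. The space of $\mathbb R^n$-valued polynomials of degree at most $N$ is $\mathcal P_N$.

Let $z^*=(x^*,u^*)$ be a local minimizer of (1), and let $H(x,u,\lambda)=\langle\lambda,f(x,u)\rangle$. As in Ref. 3, there is assumed to be a costate $\lambda^*$ with

$$
\lambda^*(1)=\nabla C(x^*(1)),\qquad \dot\lambda^*=-\nabla_xH(z^*,\lambda^*),\qquad 0=\nabla_uH(z^*,\lambda^*). \tag{3}
$$

Set $X_i^*=x^*(t_i)$ and $U_i^*=u^*(t_i)$. Since the control is sampled at points, $u^*$ is understood to be a bounded function for which (1) and (3) hold at every $t$. It need not be continuous. The assumptions are those of Ref. 3, except that $k=2$ is allowed:

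**(A1)** $x^*$ and $\lambda^*$ have $k+1$ continuous derivatives, where $k\ge2$.

**(A2)** For some $\rho>0$, the first two derivatives of $f$ are Lipschitz continuous on an open set containing all the balls $B_\rho(z^*(t))$, and those of $C$ are Lipschitz continuous on $B_\rho(x^*(1))$.

**(A3)** For some $\alpha>0$, all eigenvalues of $\nabla^2C(x^*(1))$ and of $\nabla_{zz}H(z^*(t),\lambda^*(t))$, $t\in[-1,1]$, exceed $\alpha$. Here $z=(x,u)$.

**(A4)** $|\nabla_xf(z^*(t))|\le1/4$ for all $t\in[-1,1]$.

Let $\varepsilon_N$ be the larger of the sup-norm distances from $\dot x^*$ and from $\dot\lambda^*$ to $\mathcal P_{N-1}$. Jackson's theorem (Ref. 12, Theorem 1.5) implies that for $g\in C^k[-1,1]$ and $N\ge k+2$, some polynomial of degree at most $N-1$ is uniformly within $c_kN^{-k}\|g^{(k)}\|_\infty$ of $g$. Hence (A1) gives $\varepsilon_N=O(N^{-k})$, and in particular $N\varepsilon_N\to0$.

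**Theorem 1.** *If* (A1)–(A4) *hold, then for all sufficiently large $N$, problem* (2) *has a local minimizer $(X^N,U^N)$ with*

$$
\|X^N-X^*\|_\infty+\|U^N-U^*\|_\infty\le cN\varepsilon_N=O(N^{1-k}), \tag{4}
$$

*where $c$ is independent of $N$.*

Since $N^{1-k}\le N^{5/2-k}$, this contains Theorem 1 of Ref. 3. The requirement that $N$ be large appears in the proof outline of Ref. 3 and in the statements of Refs. 4 and 5.

## III. Details of the Analysis

Throughout, $c$ is a generic constant independent of $N$, we abbreviate $\varepsilon=\varepsilon_N$, and $N$ is sufficiently large. We use the following classical facts (Ref. 13). The Gauss weights are positive, and

$$
\sum_{i=1}^N\omega_ig(t_i)=\int_{-1}^1g(t)\,dt\qquad\text{for polynomials } g \text{ of degree at most } 2N-1. \tag{5}
$$

The Legendre polynomials $P_j$ are orthogonal on $[-1,1]$, with $|P_j|\le1$ and $\int_{-1}^1P_j^2=1/(j+\frac12)$.

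**Lemma 2.** (a) *If $y\in\mathcal P_N$ and $y(-1)=0$, then*

$$
\|y\|_\infty\le\Big(2\sum_{i=1}^N\omega_i|\dot y(t_i)|^2\Big)^{1/2}\le2\max_{1\le i\le N}|\dot y(t_i)|.
$$

(b) *$\omega_i\ge2/N^2$ for $1\le i\le N$.*

*Proof.* (a) The Schwarz inequality gives $|y(t)|^2\le2\int_{-1}^1|\dot y|^2$. Apply (5) to $|\dot y|^2$, and note that the weights sum to 2.

(b) Let $\ell=\sum_{j<N}a_jP_j$ equal 1 at $t_i$ and 0 at the other Gauss points. By (5), $\omega_i=\int_{-1}^1\ell^2=\sum_{j<N} a_j^2/(j+\frac12)$. The Schwarz inequality gives

$$
1=\ell(t_i)^2\le\Big(\sum_{j<N}|a_j|\Big)^2\le\omega_i\sum_{j<N}\big(j+\tfrac12\big)=\omega_iN^2/2.\qquad\square
$$

*Proof of Theorem 1.* Let $x\in\mathcal P_N$ interpolate $X_0,\dots,X_N$; we call it the state polynomial. By the definition of $D$ and by (5), the constraints in (2) say exactly that

$$
x(-1)=x_0,\qquad \dot x(t_i)=f(x(t_i),U_i)\quad(1\le i\le N),\qquad X_{N+1}=x(1). \tag{6}
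$$

Write $Z_i=(X_i,U_i)$ for $1\le i\le N$ and $Z_{N+1}=X_{N+1}$. Define $Z_i^*$ in the same way, and set $\omega_{N+1}=1$.

By (A2)–(A4) and the boundedness of $z^*$ and $\lambda^*$, there are $r\in(0,\rho)$ and $M$ with the following property. For every $t$, if $z$, $\lambda$, and $\xi$ are within distance $r$ of $z^*(t)$, $\lambda^*(t)$, and $x^*(1)$ respectively, then

$$
|\nabla f(z)|\le M,\qquad\text{the eigenvalues of }\nabla_{zz}H(z,\lambda)\text{ and }\nabla^2C(\xi)\text{ lie in }[\alpha/2,M], \tag{7}
$$

$$
|\nabla_xf(z)|\le1/3. \tag{8}
$$

Only (8) depends on (A4). Integrating best approximations to $\dot x^*$ and $\dot\lambda^*$, we obtain $p,q\in\mathcal P_N$ with $p(-1)=x_0$, $q(1)=\lambda^*(1)$, and

$$
\|\dot p-\dot x^*\|_\infty,\ \|\dot q-\dot\lambda^*\|_\infty\le\varepsilon,\qquad \|p-x^*\|_\infty,\ \|q-\lambda^*\|_\infty\le2\varepsilon. \tag{9}
$$

We take $N$ large enough that $12\varepsilon\le r$.

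**Step 1: A feasible point.** The set $K=\{x\in\mathcal P_N:\|x-x^*\|_\infty\le12\varepsilon\}$ is closed and contains $p$. For $x\in K$, let $Tx\in\mathcal P_N$ be the unique polynomial that equals $x_0$ at $-1$ and has derivative $f(x(t_i),U_i^*)$ at each Gauss point $t_i$.

Since $\dot x^*(t_i)=f(X_i^*,U_i^*)$, it follows from (8) and (9) that the derivative of $Tx-p$ at each Gauss point has norm at most $4\varepsilon+\varepsilon$. Lemma 2(a) gives $\|Tx-p\|_\infty\le10\varepsilon$, so $Tx\in K$. Likewise, (8) and Lemma 2(a) give $\|Tx-Ty\|_\infty\le\frac23\|x-y\|_\infty$ for $x,y\in K$. Thus $T$ has a fixed point. Together with the control $U^*$, it yields a feasible point $\bar Z$ of (2) with

$$
|\bar Z_i-Z_i^*|\le c\varepsilon\le r,\qquad 1\le i\le N+1. \tag{10}
$$

**Step 2: The cost as a sum of convex terms.** Define

$$
\varphi_i(\xi,u)=H(\xi,u,q(t_i))+\langle\dot q(t_i),\xi\rangle\quad(1\le i\le N),\qquad \varphi_{N+1}(\xi)=C(\xi)-\langle q(1),\xi\rangle.
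$$

Let $Z$ be feasible, with state polynomial $x$. The derivative of $\langle q,x\rangle$ has degree at most $2N-1$. By (5) and (6),

$$
\langle q(1),X_{N+1}\rangle-\langle q(-1),x_0\rangle=\sum_{i=1}^N\omega_i\big[\langle q(t_i),\dot x(t_i)\rangle+\langle\dot q(t_i),X_i\rangle\big]=\sum_{i=1}^N\omega_i\varphi_i(Z_i).
$$

Therefore every feasible point satisfies

$$
C(X_{N+1})=\langle q(-1),x_0\rangle+\sum_{i=1}^{N+1}\omega_i\varphi_i(Z_i). \tag{11}
$$

By (7) and (9), the Hessian of $\varphi_i$ has its eigenvalues in $[\alpha/2,M]$ on the closed ball of radius $r$ about $Z_i^*$. If $q$ were replaced by $\lambda^*$, then $\nabla\varphi_i(Z_i^*)$ would vanish, by (3). Hence (7) and (9) give

$$
|\nabla\varphi_i(Z_i^*)|\le(2M+1)\varepsilon. \tag{12}
$$

Let $d=|z-Z_i^*|\le r$. Taylor's theorem and the inequality $(2M+1)\varepsilon d\le\frac\alpha8d^2+c\varepsilon^2$ yield

$$
\tfrac\alpha8d^2-c\varepsilon^2\le\varphi_i(z)-\varphi_i(Z_i^*)\le c(d^2+\varepsilon^2). \tag{13}
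$$

**Step 3: Comparison.** The feasible points with $|Z_i-Z_i^*|\le r$ for all $i$ form a compact set containing $\bar Z$. Let $Z^N$ minimize the cost over this set. By (11),

$$
\sum_{i=1}^{N+1}\omega_i\big[\varphi_i(Z_i^N)-\varphi_i(Z_i^*)\big]\le\sum_{i=1}^{N+1}\omega_i\big[\varphi_i(\bar Z_i)-\varphi_i(Z_i^*)\big].
$$

Apply the lower bound in (13) on the left, and the upper bound together with (10) on the right. Since these weights sum to 3,

$$
\sum_{i=1}^{N+1}\omega_i|Z_i^N-Z_i^*|^2\le c\varepsilon^2. \tag{14}
$$

Lemma 2(b) and $\omega_{N+1}=1$ now give $|Z_i^N-Z_i^*|\le cN\varepsilon$ for each $i$. Since $X_0^N=X_0^*$, this is (4). For large $N$ we have $cN\varepsilon<r$, so none of the added constraints $|Z_i-Z_i^*|\le r$ is active. Hence $Z^N$ is a local minimizer of (2). $\square$

## IV. Refinement of the Analysis

Assumption (A4) was used only in Step 1, and a factor $N$ was lost only after (14). Both can be avoided.

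**Theorem 3.** *If* (A1)–(A3) *hold, then for all sufficiently large $N$, problem* (2) *has a local minimizer $(X^N,U^N)$, with state polynomial $x^N$, and a discrete costate $\lambda^N\in\mathcal P_N$. The costate satisfies $\lambda^N(1)=\nabla C(x^N(1))$ and*

$$
\dot\lambda^N(t_i)=-\nabla_xH(X_i^N,U_i^N,\lambda^N(t_i)),\qquad 0=\nabla_uH(X_i^N,U_i^N,\lambda^N(t_i)),\qquad 1\le i\le N. \tag{15}
$$

*Moreover, with $c$ independent of $N$,*

$$
\|x^N-x^*\|_\infty+\|\lambda^N-\lambda^*\|_\infty+\|U^N-U^*\|_\infty\le c\,\varepsilon_N=O(N^{-k}).
$$

Choose $r$ and $M$ as in (7), and put $\gamma=2M$. We use Bielecki's norm $\|y\|_\gamma=\max_te^{-\gamma t}|y(t)|$ (Ref. 14), which is within a factor $e^\gamma$ of the sup-norm. The next lemma is proved by compactness, in the spirit of the classical theory of collocation (Ref. 15), so it gives no explicit threshold for $N$.

**Lemma 4.** *For all sufficiently large $N$, the following hold for every $y\in\mathcal P_N$.*

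(a) *If $y(-1)=0$, then $\|y\|_\gamma\le\gamma^{-1}\max_{1\le i\le N}e^{-\gamma t_i}|\dot y(t_i)|$.*

(b) *If $\dot y(t_i)=G_iy(t_i)+b_i$ with $|G_i|\le M$ for $1\le i\le N$, then for $s=-1$ and for $s=1$,*

$$
\|y\|_\infty\le c\,|y(s)|+c\Big(\sum_{i=1}^N\omega_i|b_i|^2\Big)^{1/2}.
$$

*Proof.* (a) Suppose the claim fails for infinitely many $N$. After scaling, there are $y_N\in\mathcal P_N$ and $s_N\in[-1,1]$ with

$$
y_N(-1)=0,\qquad |\dot y_N(t_i)|\le e^{\gamma t_i},\qquad |y_N(s_N)|>e^{\gamma s_N}/\gamma.
$$

Passing to a subsequence, assume $s_N\to s$. By (5), $\|\dot y_N\|_{L^2}\le\sqrt2e^\gamma$. Let $\chi_s$ denote the indicator function of $[-1,s]$, and let $g$ be a scalar polynomial of degree at most $N$. Write $y_N(s_N)=\int g\dot y_N+\int(\chi_{s_N}-g)\dot y_N$ and apply (5) to the first integral. This gives

$$
e^{\gamma s_N}/\gamma<\sum_{i=1}^N\omega_i|g(t_i)|e^{\gamma t_i}+\sqrt2e^\gamma\|\chi_{s_N}-g\|_{L^2}.
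$$

Gauss quadrature converges for continuous integrands, by (5), the positivity of the weights, and the Weierstrass theorem. Let $N\to\infty$ with $g$ fixed, and then let $g\to\chi_s$ in $L^2$. We obtain the contradiction

$$
e^{\gamma s}/\gamma\le\int_{-1}^se^{\gamma t}dt=(e^{\gamma s}-e^{-\gamma})/\gamma.
$$

(b) Let $w\in\mathcal P_N$ satisfy $w(-1)=y(-1)$ and $\dot w(t_i)=b_i$. Part (a) gives $\|y-w\|_\gamma\le\frac12\|y\|_\gamma$, so $\|y\|_\gamma\le2\|w\|_\gamma$. Lemma 2(a), applied to $w-w(-1)$, completes the case $s=-1$. For $s=1$, replace $t$ by $-t$; the Gauss points and weights are symmetric. $\square$

*Proof of Theorem 3.*

**Existence.** Let $T$ be given by the formula in Step 1. By (7), (9), and Lemma 4(a), $\delta:=\|Tp-p\|_\gamma\le c\varepsilon$. For large $N$, every $x$ in the ball $\{x\in\mathcal P_N:\|x-p\|_\gamma\le2\delta\}$ satisfies $\|x-x^*\|_\infty\le c\varepsilon\le r$. On this ball, (7) and Lemma 4(a) give $\|Tx-Ty\|_\gamma\le\frac12\|x-y\|_\gamma$. So $T$ maps the ball into itself and has a fixed point, which gives (10). Steps 2 and 3 apply unchanged and produce a local minimizer satisfying (14).

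**State.** The derivative of $x^N-p$ at $t_i$ has norm at most $M|Z_i^N-Z_i^*|+\varepsilon$. By (14), Lemma 2(a), and (9), $\|x^N-x^*\|_\infty\le c\varepsilon$.

**Costate.** Put $A_i=\nabla_xf(Z_i^N)$ and $V=\{v\in\mathcal P_N:v(-1)=0\}$. By Lemma 4(b), the linear map $v\mapsto(A_iv(t_i)-\dot v(t_i))_{i=1}^N$ is injective on $V$. Since $\dim V=nN$, it is onto $\mathbb R^{nN}$. The Lagrange multiplier rule therefore applies to the collocation constraints in (6). Writing the multipliers as $\omega_i\Lambda_i$, we have $\nabla_uH(Z_i^N,\Lambda_i)=0$ and

$$
\langle\nabla C(x^N(1)),v(1)\rangle+\sum_{i=1}^N\omega_i\langle\Lambda_i,A_iv(t_i)-\dot v(t_i)\rangle=0\qquad\text{for all }v\in V.
$$

As in Refs. 2 and 5, let $\lambda^N\in\mathcal P_N$ take the value $\Lambda_i$ at each Gauss point and $\nabla C(x^N(1))$ at 1. Applying (5) to the derivative of $\langle\lambda^N,v\rangle$ turns the last equation into

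$$
\sum_{i=1}^N\omega_i\langle\dot\lambda^N(t_i)+A_i^{\mathsf T}\Lambda_i,v(t_i)\rangle=0.
$$

The values $v(t_i)$ are arbitrary, so (15) follows. The difference $y=\lambda^N-q$ then satisfies

$$
\dot y(t_i)=-A_i^{\mathsf T}y(t_i)-\nabla_x\varphi_i(Z_i^N),\qquad y(1)=\nabla\varphi_{N+1}(Z_{N+1}^N).
$$

By (12) and the Hessian bound, $|\nabla\varphi_i(Z_i^N)|\le c\varepsilon+M|Z_i^N-Z_i^*|$. Lemma 4(b) and (14) give $\|y\|_\infty\le c\varepsilon$, and hence $\|\lambda^N-\lambda^*\|_\infty\le c\varepsilon$.

**Control.** Fix $i\le N$. Split $h=Z_i^N-Z_i^*$ and $g=\nabla\varphi_i(Z_i^N)-\nabla\varphi_i(Z_i^*)$ into state and control parts. We already have $|h_x|\le c\varepsilon$ and $|g_x|\le M|h|$. By (15), $\nabla_u\varphi_i(Z_i^N)=-\nabla_uf(Z_i^N)^{\mathsf T}y(t_i)$, so (12) gives $|g_u|\le c\varepsilon$. By strong convexity,

$$
\tfrac\alpha2|h|^2\le\langle g,h\rangle\le|g_x||h_x|+|g_u||h_u|\le c\varepsilon|h|.
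$$

Thus $|U_i^N-U_i^*|\le c\varepsilon$. $\square$

## V. Example

For $a>1$, consider the scalar problem

$$
\text{minimize } e^{x(1)}\quad\text{subject to}\quad \dot x=x^2+u^2,\quad x(-1)=-\frac1{a-1}.
$$

A nonzero control can only increase the state, so the solution and costate are

$$
u^*(t)=0,\qquad x^*(t)=-\frac1{t+a},\qquad \lambda^*(t)=e^{-1/(1+a)}\Big(\frac{t+a}{1+a}\Big)^2.
$$

The Hessian of the Hamiltonian is $2\lambda^*(t)I$, and (A1)–(A3) hold for every $a>1$. The largest value of $|\nabla_xf|$ along the solution is $2/(a-1)$, so (A4) holds only when $a\ge9$.

The function $\dot\lambda^*$ is linear, and truncating the power series of $\dot x^*=(t+a)^{-2}$ gives $\varepsilon_N=O(Na^{-N})$. By Theorem 3, for every $a>1$ and all sufficiently large $N$, the discrete problem has a local minimizer whose state, control, and costate errors are $O(Na^{-N})$.

## VI. Conclusions

The convergence theorem of Ref. 3 has been derived from one contraction estimate and one comparison of costs, with the sharper rate $O(N^{1-k})$. The central fact is the exact identity (11), which makes the coercivity assumption directly usable in the discrete problem. With one further lemma, smoothness and coercivity alone give the rate $O(N^{-k})$ for the state, control, and costate. Both results concern unconstrained problems and sufficiently large $N$.
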